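# Collapse of Denoising Implicit Variational Inference to Gauss Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Implicit Variational Inference (DIVI) trains a semi-implicit distribution by inserting a learned marginal score into the gradient of the evidence lower bound (ELBO). We ask where training ends when the generator is flexible and the score model has finite capacity. One might expect a slightly biased posterior. We show that the limit can instead be a quadrature rule. For polynomial scores of any even degree $2n-2\ge2$ and a class of nearly Gaussian posteriors on the line, the function-space DIVI flow converges to a law with exactly $n$ atoms. This holds with exact score fitting and with initialization at the exact posterior. As the approximation error of the score model tends to zero, the limit approaches the $n$-point Gauss–Hermite rule, and the collapse only takes longer. We also study a Gaussian conditional layer with a learned global scale, in any dimension. For bounded ReLU score networks and non-Gaussian targets with analytic Lipschitz score, training can come to rest only by sending a conditional variance to zero.

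## 1 Introduction

Variational inference approximates a Bayesian posterior by maximizing the ELBO over a family of distributions. Semi-implicit families [22] mix a tractable conditional law over a latent variable. They are flexible and easy to sample, but the ELBO gradient involves their marginal score, which has no closed form. Titsias and Ruiz [18] estimate this score by sampling the latent variable given the output.

Wang, Wu, Yu and Zhang [20] replace that sampling step with a second model, fitted by denoising score matching. They prove that their method, DIVI, approaches stationarity up to the average score error along the training path. They also point out that a score network of finite capacity may leave a residual error.

The size of that residual is not determined by how well the network approximates the posterior score. It is measured on distributions that the network itself has helped to produce. Since the network supplies the entire entropy gradient, the generator can give up entropy at no cost in directions that the network does not resolve. This leads to the question studied here.

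> If the score model approximates the posterior score very well, but not exactly, what does DIVI converge to?

We answer it for the continuous-time dynamics in function space. Our contributions are as follows.

- **Convergence to a quadrature rule.** For polynomial scores of degree $2n-2$ and the nearly Gaussian targets of Assumption 1, DIVI converges to a law with exactly $n$ atoms (Theorem 4.4). Global existence, boundedness and convergence are all proved. An initial score error of order $\delta$ grows to infinity, and the collapse takes time of order $1/\delta$.
- **Collapse of the Gaussian conditional layer.** For general bounded score classes, in any dimension and under any fitting rule, the generator update can vanish at bounded second moment only if a learned global variance vanishes too (Theorem 4.5). For affine scores this happens from every initialization of finite entropy (Corollary 4.6).
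- **Explicit examples.** We compute the limit for a Poisson regression posterior and give a consequence for generators with finitely many parameters.

## 2 Background

### 2.1 Semi-implicit Variational Family

Let $p$ be the posterior density on $\mathbb R^d$ and let $b=\nabla\log p$. A semi-implicit distribution $q$ is the law of $z=h(u,\epsilon)$, where $u$ and $\epsilon$ are independent and the conditional density $q(z\mid\epsilon)$ is tractable. The ELBO is $\mathcal L(q)=-\mathrm{KL}(q\|p)$, up to a constant.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$ at the current $q$. Differential entropy is $\mathsf H$, total variation distance is $\mathrm{TV}\in[0,1]$, and $\gamma$ is the standard normal density.

### 2.2 Denoising Implicit Variational Inference

DIVI fits a score $s_\psi$ from a class $\mathcal S$ by minimizing
$$\mathcal J=\mathbb E\,|s_\psi(z)-\nabla_z\log q(z\mid\epsilon)|^2 .$$
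It then moves the generator parameter $\phi$ along $\mathbb E[(b-s_\psi)(z)\,\nabla_\phi h_\phi]$. Up to a term independent of $\psi$, the loss $\mathcal J$ equals the squared score error $\mathcal E^2=\|s_\psi-\nabla\log q\|^2$ [19, 20].

Under smoothness and boundedness assumptions, and with a suitable step size, Theorem 4.4 of [20] gives
$$\frac1T\sum_{i<T}\mathbb E|\nabla_\phi\mathcal L(\phi_i)|^2\le O(T^{-1/2})+\frac CT\sum_{i<T}\mathbb E\,\mathcal E_i^2 . \tag{1}$$

## 3 Methodology

To isolate the effect of score capacity, we remove sampling noise and time discretization, and we train the generator in function space.

**$\psi$-step (exact score fitting).** Let $\mathcal S$ be a finite-dimensional space of polynomial vector fields. Integration by parts turns $\mathcal J$ into $\mathbb E_q[|s|^2+2\nabla\cdot s]$ plus a constant [7, 19]. Its minimizer $s_q\in\mathcal S$ is therefore determined by
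$$\langle s_q,f\rangle=-\mathbb E_q[\nabla\cdot f]\qquad\text{for all }f\in\mathcal S. \tag{2}$$
We take (2) as the definition of exact fitting. It involves only finitely many moments of $q$.

**$\phi$-step (function-space ascent).** Let $s_t$ be the score in use at time $t$, and put $r_t=b-s_t$. If the whole map $h$ is the parameter, with the $L^2$ metric, the DIVI update for $z_t=h_t(u,\epsilon)$ becomes the *free flow*
$$\dot z_t=r_t(z_t),\qquad q_t=\mathrm{Law}(z_t). \tag{3}$$

The conditioned diffusion experiment of [20] uses $z=\mu(\epsilon)+\sigma\odot u$, with $u\sim\mathcal N(0,I_d)$ and a learned global scale $\sigma$. Taking $(\mu,\sigma)$ as the parameter gives the *Gaussian flow*
$$\dot\mu_t(\epsilon)=\mathbb E_u\,r_t(z_t),\qquad \dot\sigma_t=\kappa\,\mathbb E[u\odot r_t(z_t)], \tag{4}$$
where $\kappa>0$ is a ratio of learning rates. In its *scalar* version all coordinates of $\sigma_t$ are equal, and the second equation is averaged over coordinates.

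## 4 Theoretical Analysis

We begin with the free flow on the line, with exact fitting. Fix $n\ge2$ and put $k=2n-1$. The score class is the space $\mathcal P$ of polynomials of degree at most $2n-2$. Let $H_j$ be the monic Hermite polynomials, which satisfy $H_j''-zH_j'=-jH_j$.

**Assumption 1.** The target is $p(z)\propto\exp(-z^2/2-\delta V(z))$ with $0<\delta\le1$. The function $V$ is smooth, $V''$ grows at most exponentially, and $\omega:=\inf V^{(2n)}/k!>0$.

**Assumption 2.** For a constant $M$, the initial density satisfies $q_0\le M\gamma$ and $|\mathbb E_{q_0}H_j|\le M\delta$ for $1\le j\le k$.

Assumption 1 holds for $V=z^{2n}$, and for $V=\cosh z$ with every $n$. Both $q_0=\gamma$ and $q_0=p$ satisfy Assumption 2 with $M$ independent of $\delta$. For $q_0=p$, use that $V$ is bounded below and that $j\,\mathbb E_pH_j=-\delta\,\mathbb E_p[V'H_j']$. The initial score error is $0$ in the first case and $O(\delta)$ in the second.

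Let $\Pi$ be the orthogonal projection of $L^2(q)$ onto $\mathcal P$, and let $\Pi^\perp=I-\Pi$. Since $-z-s_q\in\mathcal P$, the velocity $r=b-s_q$ splits as
$$r=\Pi r-\delta\,\Pi^\perp V'. \tag{5}$$
The first part is determined by the vector $y\in\mathbb R^k$ with entries $y_j=\langle H_j',r\rangle$. By (2),
$$y_j=\mathbb E_q[H_j''+bH_j']=-j\,\mathbb E_qH_j-\delta\,\mathbb E_q[V'H_j']. \tag{6}$$
Differentiating along (3) gives
$$\dot y_j=-j\,y_j-\delta\,\langle (V'H_j')',r\rangle. \tag{7}$$

To control the second part, let $\pi_j$ be the monic orthogonal polynomials of $q$, and set
$$D_j=\|\pi_j\|^2,\qquad D=D_k .$$
A small value of $D$ means that $q$ is concentrated near $k$ points. The difficulty is that the linear system (2) becomes singular during collapse. The next lemma gives estimates whose constants do not depend on its conditioning.

**Lemma 4.1.** *Let $q$ have infinite support in $[-A,A]$, with extreme points $x_-<x_+$. Write $|g|_k$ for the $C^k[-A,A]$ norm. There is $C=C(n,V,A)$ such that, for every smooth $g$:*

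*(a) The coefficients of $\Pi g$ are at most $C|g|_k$ in absolute value, those of $\Pi r$ are at most $C|y|/D$, and $\|\Pi r\|^2\le C|y|^2/D$.*

*(b) $\omega^2D\le\|\Pi^\perp V'\|^2\le CD$ and $|\langle g,r\rangle|\le C|g|_k\,(|y|+\delta D)$.*

*(c) $\pm r(x_\pm)\le-(\omega\delta-C|y|/D)\,|\pi_k(x_\pm)|$.*

These estimates are useful when $|y|$ is small compared with $\delta D$. The flow reaches this regime. From now on, constants depend only on $(n,V,M)$, and a solution of (3) means one for which the coefficients of $s_t$ are continuous in $t$.

**Proposition 4.2.** *Under Assumptions 1 and 2 there are $\tau,A,c,C>0$ with the following property. For all small $\delta$, the free flow has a unique solution up to $t_0=\tau/\delta$, and $\|r_t\|\le C\delta$ on $[0,t_0]$. At time $t_0$,*
$$\operatorname{supp}q_{t_0}\subset(-A,A),\qquad D\ge c,\qquad |y|\le C\delta^2 .$$

By (7), $y$ relaxes at a rate of order one, while $D$ changes at a relative rate of order $\delta$. The regime therefore persists, however small $D$ becomes.

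**Lemma 4.3.** *For all small $\delta$, this solution extends uniquely to $[0,\infty)$. For $t\ge t_0$,*
$$\operatorname{supp}q_t\subset(-A,A),\qquad |y|\le\delta D,\qquad \frac d{dt}\mathbb E_{q_t}V\le-\frac{\omega^2}2\,\delta D .$$

Integrating the last inequality leads to the main result. Recall that the $n$-point Gauss–Hermite rule is the unique law with $n$ atoms whose first $2n-1$ moments agree with those of $\gamma$.

**Theorem 4.4.** *Under Assumptions 1 and 2 there is $\delta_0>0$ such that, for every $0<\delta<\delta_0$, the free flow with exact fitting over $\mathcal P$ satisfies the following.*

*(i) As $t\to\infty$, $q_t$ converges weakly to a law $q_\infty$ with exactly $n$ atoms. This law satisfies $\mathbb E_{q_\infty}[f'+bf]=0$ for all $f\in\mathcal P$. Its nodes and weights are within $C\delta$ of those of the $n$-point Gauss–Hermite rule.*

*(ii) $\mathrm{TV}(q_t,p)\to1$, $\mathcal L(q_t)\to-\infty$ and $\mathcal E_t\to\infty$, while $\|s_t-b\|\to0$.*

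*(iii) The Wasserstein distance satisfies $W_2(q_t,q_0)\le C\delta t$. For $0<\eta<1$, the total time during which $\mathrm{TV}(q_t,p)\le1-\eta$ is at most $C/(\delta\eta^{4n-1})$.*

All proofs are in Appendix A. At $\delta=0$, the flow started at $p$ never moves, so the long-time limit is discontinuous in the approximation error. The mechanism is as follows. The fitted score holds the first $2n-1$ moments nearly fixed, and subject to that constraint the generator decreases $\mathbb E_qV$ with no entropy penalty. By the Markov–Krein theorem, the Gauss rule minimizes $\mathbb E_qV$ under such moment constraints when $V^{(2n)}>0$ [9].

Part (ii) also concerns model checking. The discrepancy $\|s_t-b\|^2$ is reported as a quality measure in [20, Appendix B.7], and here it tends to zero during complete collapse.

We turn to the Gaussian flow, in any dimension and with a general score class.

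**Assumption 3.** The score $b$ is Lipschitz. The class $\mathcal S$ consists of uniformly Lipschitz maps and is compact under locally uniform convergence. For each $s\in\mathcal S$, the set $\{z:s(z)=b(z)\}$ has Lebesgue measure zero.

Suppose that $b$ is Lipschitz, real-analytic and not affine. Then Assumption 3 holds for ReLU networks of any fixed architecture with weights in a compact set, because each such network is affine on finitely many pieces. The approximation error may be arbitrarily small.

**Theorem 4.5.** *Under Assumption 3, run the Gaussian flow with any measurable choice of $s_t\in\mathcal S$. Suppose that $\sigma_0$ has positive coordinates and that $\mu_0(\epsilon)$ has finite entropy and second moment. Let $t_j$ be times along which $\mathbb E|z|^2$ is bounded and $\mathbb E|\dot\mu|^2\to0$. Then $\min_i\sigma_{t_j,i}\to0$. In the scalar version, moreover,*
$$\mathrm{TV}(q_{t_j},p)\to1,\qquad\mathcal L(q_{t_j})\to-\infty,\qquad\mathcal E_{t_j}\to\infty .$$

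Theorem 4.5 leaves open the possibility that training never comes to rest. For affine scores we can exclude it, with no smallness condition on the target.

**Corollary 4.6.** *Let $p$ be non-Gaussian, with $b$ Lipschitz and real-analytic, and with $\log p(z)\le C-c|z|^2$ for some $C,c>0$. Run the scalar Gaussian flow with exact fitting over affine maps, from any initialization allowed in Theorem 4.5. Then, as $t\to\infty$, we have $\sigma_t\to0$, $\mathrm{TV}(q_t,p)\to1$, $\mathcal L(q_t)\to-\infty$ and $\mathcal E_t\to\infty$.*

These results do not contradict (1), which assumes a compact parameter domain. They show that in function space its last term cannot be bounded by the error of approximating the posterior score, even with exact fitting.

## 5 Related Work

**Inference with learned scores.** The bound (1) follows the analysis of biased stochastic gradients [1]. The same alternation between a generator and a score model is used in diffusion distillation [21]. Particle versions of (3) with a fitted score were introduced by Maoutsa, Reich and Opper [13] and by Boffi and Vanden-Eijnden [2], and were analyzed as samplers by Ilin, Sushko and Hu [8]. The guarantees in [2, 8, 20] require the score error along the trajectory to be controlled. Theorem 4.4 determines the long-time behavior of that error, and of the law itself, for score classes of arbitrarily high degree. We know of no earlier result of this kind.

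**Moment matching and collapse.** Liu and Wang [12] show that fixed points of Stein variational gradient descent satisfy Stein equations like those in Theorem 4.4(i). Their measures are atomic by construction. Here the atoms emerge from a density, and the score class determines their number. Replacing the entropy by its Gaussian upper bound, as in our proof of Corollary 4.6, is the basis of Gaussian particle flow [5]. Gradient flows of mixing laws with the exact score are studied in [6, 10, 11]. The mode collapse results of [14, 15] concern the exact objective on restricted families. In Theorem 4.4 the target can be strongly log-concave, and the flow can start at the global optimum.

## 6 Examples

### 6.1 Poisson regression

Take a standard normal prior and two Poisson counts with means $\frac\delta2e^{z}$ and $\frac\delta2e^{-z}$. If the observed counts are equal, the posterior satisfies Assumption 1 with $V=\cosh$. Start at $q_0=p$ with $\delta$ small. By uniqueness the flow stays symmetric, so the Stein equations for $f=z$ and, when $n=3$, for $f=z^3$ determine the limit.

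| Score class | Atoms | Weights | Equation for $x>0$ |
|---|---|---|---|
| Quadratic | $-x,\ x$ | $\frac12,\ \frac12$ | $x^2+\delta x\sinh x=1$ |
| Quartic | $-x,\ 0,\ x$ | $\frac16,\ \frac23,\ \frac16$ | $x^2+\delta x\sinh x=3$ |

### 6.2 Higher-dimensional targets

For the target $p^{\otimes d}$, let $\mathcal S$ contain all polynomial vector fields of total degree at most $2n-2$. Testing (2) on monomials shows that the product of the one-dimensional flows solves (3). It converges to a law with $n^d$ atoms.

The Student and eight-Gaussian targets of [20] have Lipschitz, analytic, non-affine scores, so Theorem 4.5 applies to them with bounded ReLU networks. Corollary 4.6 applies to Bayesian logistic regression with a Gaussian prior and a nonzero design.

### 6.3 Parametric generators

Under Assumption 1, with $s_\psi\in\mathcal P$, the expected DIVI update of a differentiable parametric generator has the form
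$$\sum_{j=1}^kc_j(\psi)\,\nabla_\phi\mathbb E_{q_\phi}z^j-\delta\,\nabla_\phi\mathbb E_{q_\phi}V .$$
Suppose that $q_{\phi_*}=\gamma$, and that these $2n$ gradients are continuous and linearly independent at $\phi_*$. They remain independent on a neighborhood that does not depend on $\delta$. That neighborhood contains no fixed point of the update, for any $\psi$ and any $\delta>0$, although $p\to q_{\phi_*}$ as $\delta\to0$.

## 7 Conclusion

We have shown that an arbitrarily small misspecification of the score model can change the limit of DIVI from the posterior to a quadrature rule. Better approximation postpones this outcome without preventing it. One simple change restores the posterior as a fixed point: fit $s=b+f$, with $f$ in a class containing zero. At $q=p$ the exact fit is then $f=0$. Functional gradient methods already parameterize the velocity in this way [4].

Our analysis concerns population flows in continuous time, and we make no claim about the finite training runs in [20]. Theorem 4.4 requires a nearly Gaussian target of one-dimensional or product form, with a sign condition on one derivative. For general networks we do not exclude perpetual oscillation. Gaussian layers whose scale depends on $\epsilon$ are not covered.

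## References

1. A. Ajalloeian and S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
2. N. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. *Machine Learning: Science and Technology*, 2023.
3. M. Dereziński and M. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
4. H. Dong, X. Wang, Y. Lin and T. Zhang. Particle-based variational inference with preconditioned functional gradient flow. *ICLR*, 2023.
5. T. Galy-Fajou, V. Perrone and M. Opper. Flexible and efficient inference with particles for the variational Gaussian approximation. *Entropy*, 2021.
6. T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.
7. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
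8. V. Ilin, P. Sushko and J. Hu. Score-based deterministic density sampling. arXiv:2504.18130, 2025.
9. S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.
10. M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
11. J. N. Lim and A. Johansen. Particle semi-implicit variational inference. *NeurIPS*, 2024.
12. Q. Liu and D. Wang. Stein variational gradient descent as moment matching. *NeurIPS*, 2018.
13. D. Maoutsa, S. Reich and M. Opper. Interacting particle solutions of Fokker–Planck equations through gradient-log-density estimation. *Entropy*, 2020.
14. S. Sheng, B. Wu and A. González-Sanz. Mode collapse of mean-field variational inference. arXiv:2510.17063, 2025.
15. R. Soletskyi, M. Gabrié and B. Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
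16. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
17. G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.
18. M. Titsias and F. Ruiz. Unbiased implicit variational inference. *AISTATS*, 2019.
19. P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
20. Z. Wang, Z. Wu, L. Yu and C. Zhang. Denoising implicit variational inference. *NeurIPS*, 2026. arXiv:2610.24509.
21. T. Yin et al. One-step diffusion with distribution matching distillation. *CVPR*, 2024.
22. M. Yin and M. Zhou. Semi-implicit variational inference. *ICML*, 2018.

## A Proofs

### A.1 Proof of Lemma 4.1

We use standard facts about orthogonal polynomials [17, Chapter III]. The zeros of $\pi_j$ are simple and lie in $(x_-,x_+)$, so the coefficients of $\pi_j$ are bounded in terms of $j$ and $A$. The three-term recurrence is
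$$\pi_{j+2}=(z-\alpha_j)\pi_{j+1}-\frac{D_{j+1}}{D_j}\pi_j,\qquad\alpha_j\in[x_-,x_+]. \tag{8}$$
We also use that a divided difference $g[\xi_0,\dots,\xi_j]$ equals $g^{(j)}(\xi)/j!$ at some $\xi$ in the convex hull of its nodes.

*Projection as averaged interpolation.* Let $\xi=(\xi_1,\dots,\xi_k)$ have law proportional to $\Delta(\xi)^2\prod_i q(d\xi_i)$, where $\Delta$ is the Vandermonde determinant. Let $I_\xi g\in\mathcal P$ interpolate $g$ at these points. Then
$$\Pi g=\mathbb E_\xi\,I_\xi g .$$
This classical identity goes back to Jacobi; see [3]. To verify it, let $\Delta_j$ be $\Delta$ with the column of $j$th powers replaced by the values of $g$. Cramer's rule and the integral Cauchy–Binet formula show that the $j$th coefficient of $\Pi g$ is $\int\Delta\Delta_j\,dq^{\otimes k}/\int\Delta^2\,dq^{\otimes k}$. The $j$th coefficient of $I_\xi g$ is $\Delta_j/\Delta$, which gives the identity.

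Newton's interpolation formula bounds the coefficients of $I_\xi g$, and hence those of $\Pi g$, by $C|g|_k$. It also gives
$$\Pi^\perp g(x)=\mathbb E_\xi\Big[g[\xi_1,\dots,\xi_k,x]\prod_i(x-\xi_i)\Big],\qquad \pi_k(x)=\mathbb E_\xi\prod_i(x-\xi_i), \tag{9}$$
where the second identity, Heine's formula, is the case $g=z^k$.

*Part (a).* Expand
$$\Pi r=\sum_{j<k}\langle r,\pi_j\rangle\,\pi_j/D_j. \tag{10}$$
Each $\pi_j$ with $j<k$ has bounded coordinates in the basis $H_1',\dots,H_k'$, so $|\langle r,\pi_j\rangle|\le C|y|$. Since $\pi_{j+1}$ has least norm among monic polynomials of its degree, $D_{j+1}\le\|z\pi_j\|^2\le A^2D_j$. Thus $D\le CD_j$ for $j<k$, and both bounds on $\Pi r$ follow from (10).

*Part (b).* Interpolate $g$ at the zeros $\zeta_1,\dots,\zeta_k$ of $\pi_k$. The remainder is $g[\zeta_1,\dots,\zeta_k,z]\,\pi_k(z)$, so
$$\|\Pi^\perp g\|\le|g|_k\sqrt D .$$
For $g=V'$, the same remainder formula gives $\langle\Pi^\perp V',\pi_k\rangle=\langle V',\pi_k\rangle\ge\omega D$. Hence $\|\Pi^\perp V'\|\ge\omega\sqrt D$. By (5),
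$$\langle g,r\rangle=\langle\Pi g,r\rangle-\delta\langle\Pi^\perp g,\Pi^\perp V'\rangle. \tag{11}$$
The two terms are bounded in absolute value by $C|g|_k|y|$ and $C|g|_k\delta D$.

*Part (c).* Every $\pi_j(x_+)$ is positive, so (8) gives
$$\pi_j(x_+)/D_j\le2A\,\pi_{j+1}(x_+)/D_{j+1}.$$
By reflection, the same holds in absolute value at $x_-$. Iterating and using (10),
$$|\Pi r(x_\pm)|\le C|y|\,|\pi_k(x_\pm)|/D .$$
The product in (9) is nonnegative at $x_+$. It is nonpositive at $x_-$ because $k$ is odd. Therefore $\pm\Pi^\perp V'(x_\pm)\ge\omega|\pi_k(x_\pm)|$. Now apply (5). ∎

### A.2 Proof of Proposition 4.2

Write $r_t=\delta(a_t-V')$ with $a_t\in\mathcal P$, and let $|a|$ denote the norm of the coefficient vector.

*Local existence.* First prescribe a continuous curve with $|a_t|\le B$. Taylor's theorem gives $V''\ge cz^{2n-2}$ and $zV'\ge cz^{2n}$ for large $|z|$. So, with constants depending on $B$,
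$$a_t'-V''\le C\ \text{ on }\mathbb R,\qquad z(a_t-V')\le-cz^4\ \text{ for }|z|\ge A_0 .$$
The ordinary differential equation therefore has an increasing forward flow on all of $\mathbb R$, and
$$|z_t|\le\max\big\{A_0,\ \min\{|z_0|,\,(2c\delta t)^{-1/2}\}\big\}. \tag{12}$$
For two such curves, the one-sided Lipschitz bound gives
$$|z_t-\tilde z_t|\le C\delta t\,e^{C\delta t}(1+|z_0|)^k\sup_{v\le t}|a_v-\tilde a_v| .$$

Exact fitting requires $a_t=\delta^{-1}(-z-s_{q_t})$. The right side is a smooth function of finitely many moments wherever the Gram matrix in (2) is positive definite. The last two displays and the Gaussian tails of $q_0$ show that this fixed-point problem is a contraction on a short time interval. This gives local existence and uniqueness.

The flow is injective, so $q_t$ remains atomless and its Gram matrix remains positive definite. If $a_t$ is bounded on a finite interval, the same is true at its endpoint. The solution therefore continues for as long as $a_t$ stays bounded.

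*Uniform bounds.* Let $G(q)$ be the Gram matrix of $1,z,\dots,z^k$, and let $w(q)=(\mathbb E_q[z^jV'])_{j<k}$. Assumption 2 and (6) give $\lambda,C_1>0$ with
$$G(q_0)\succeq2\lambda I,\qquad|w(q_0)|\le C_1,\qquad|y(0)|\le C_1\delta .$$
For the first bound, use $q_0\le M\gamma$ and the fact that $\gamma(|f|\le\rho)\to0$ as $\rho\to0$, uniformly over polynomials of degree at most $k$ with unit coefficient vector.

By (5), $a=\Pi V'+\delta^{-1}\Pi r$. We can therefore choose $B$, independent of $\delta$, such that $|a|\le B-1$ whenever
$$G\succeq\lambda I,\qquad|w|\le2C_1,\qquad|y|\le2C_1\delta. \tag{13}$$

As long as $|a_t|\le B$, (12) and $q_0\le M\gamma$ bound the expectation of each fixed function of at most exponential growth, uniformly in $t$ and $\delta$. They also justify differentiation under the expectation. Hence $\|r_t\|\le C\delta$, the entries of $G$ and $w$ move at speed at most $C\delta$, and (7) gives
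$$|y(t)|\le C_1\delta e^{-t}+C\delta^2 .$$
For a small fixed $\tau$ and all small $\delta$, these bounds preserve (13) up to time $\tau/\delta$. So $|a_t|$ cannot reach $B$ by that time.

At $t_0=\tau/\delta$ we have $|y|\le C\delta^2$, since $e^{-\tau/\delta}\le\delta/\tau$. We have $D\ge\lambda$ because $\pi_k$ is monic. Finally, (12) gives the support bound with $A=1+\max\{A_0,(2c\tau)^{-1/2}\}$. ∎

### A.3 Proof of Lemma 4.3

Let $C$ be large enough for Lemma 4.1 and for the bound $|\langle\Pi V',r\rangle|\le C|y|$. Fix $\theta\in(0,1]$ with $C\theta\le\min\{\omega,\omega^2/2\}$. For small $\delta$, Proposition 4.2 gives, at time $t_0$,
$$\operatorname{supp}q_t\subset(-A,A),\qquad|y|<\theta\delta D. \tag{14}$$

Suppose that (14) first fails at time $t_1$. The extreme points of the support are trajectories of the flow. By Lemma 4.1(c) they do not move outward on $[t_0,t_1]$. So the failure must be $|y|=\theta\delta D$, and this value is positive.

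The time derivative of the polynomial $\pi_k$ lies in $\mathcal P$, and is therefore orthogonal to $\pi_k$. Lemma 4.1(b), applied to $g=\pi_k\pi_k'$, gives
$$|\dot D|=2|\langle\pi_k\pi_k',r\rangle|\le C'(|y|+\delta D). \tag{15}$$
Apply the same lemma to the last term of (7), and enlarge $C'$. At $t_1$ we obtain
$$\frac d{dt}\big(|y|-\theta\delta D\big)\le-|y|+C'\delta(|y|+\delta D)\le(-\theta+2C'\delta)\,\delta D<0,$$
provided $\delta<\theta/(2C')$. This is impossible at the first zero of a function that was negative before. So (14) holds throughout the interval of existence.

Lemma 4.1(a) now bounds $a_t=\Pi V'+\delta^{-1}\Pi r$ uniformly, so the solution is global by Appendix A.2. Finally, (11) gives
$$\frac d{dt}\mathbb E_{q_t}V=\langle\Pi V',r\rangle-\delta\|\Pi^\perp V'\|^2\le(C\theta-\omega^2)\delta D\le-\frac{\omega^2}2\delta D.\qquad∎$$

### A.4 Proof of Theorem 4.4

*Step 1: convergence.* Since $V$ is bounded on $[-A,A]$, Lemma 4.3 gives
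$$\delta\int_{t_0}^\infty D\,dt\le C. \tag{16}$$
For every polynomial $g$, Lemma 4.1(b) gives
$$\Big|\frac d{dt}\mathbb E_{q_t}g\Big|=|\langle g',r\rangle|\le C_g\,\delta D,$$
which is integrable. All moments therefore converge, and $q_t$ converges weakly to a law $q_\infty$ on $[-A,A]$.

By (15) and (16), both $D$ and $\dot D$ are integrable, so $D\to0$. Along a subsequence, $\pi_k$ converges to a monic polynomial of zero norm in $L^2(q_\infty)$. Hence $q_\infty$ has finite support.

Also $|y|\le\delta D\to0$, so (6) yields the Stein equations in (i). By (5) and Lemma 4.1,
$$\|r_t\|^2\le C\delta^2D\to0, \tag{17}$$
and $r_t$ is bounded in $C^2[-A,A]$ uniformly in $t\ge t_0$.

*Step 2: at most $n$ atoms.* Suppose that $x_0<\dots<x_n$ are atoms of $q_\infty$. By (17), weak convergence and the uniform Lipschitz bound, $r_t(x_i)\to0$ for each $i$.

Take the divided difference of $r_t$ at the $2n$ nodes
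$$x_0,\ x_1,x_1,\ \dots,\ x_{n-1},x_{n-1},\ x_n .$$
It has order $k$, so it annihilates $\mathcal P$. Since $r_t\in-\delta V'+\mathcal P$, its value is at most $-\delta\omega$. It also equals a fixed linear combination of the values $r_t(x_i)$, minus $\sum_{i=1}^{n-1}\beta_ir_t'(x_i)$, where
$$\beta_i^{-1}=(x_i-x_0)(x_n-x_i)\prod_{0<j<n,\ j\ne i}(x_i-x_j)^2>0 .$$
It follows that
$$\liminf_{t\to\infty}\sum_{i=1}^{n-1}\beta_i\,r_t'(x_i)\ge\delta\omega>0. \tag{18}$$

The flow preserves order, so each fixed quantile of $q_t$ is a trajectory. For $0<i<n$, choose two distinct quantile levels strictly inside the jump of the distribution function of $q_\infty$ at $x_i$. The two trajectories are distinct because $q_t$ is atomless, and both converge to $x_i$. Their gap $\ell_i(t)>0$ tends to zero. By the mean value theorem and the $C^2$ bound,
$$\frac d{dt}\log\ell_i(t)=r_t'(x_i)+o(1).$$
Then (18) forces $\sum_i\beta_i\log\ell_i(t)\to+\infty$, which contradicts $\ell_i\to0$. So $q_\infty$ has at most $n$ atoms.

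*Step 3: identification.* In the limit, (6) gives $|\mathbb E_{q_\infty}H_j|\le C\delta$ for $1\le j\le2n-1$. The first $2n-1$ moments of $q_\infty$ are thus within $C\delta$ of the Gaussian ones. For small $\delta$, the Gram matrix of $1,\dots,z^{n-1}$ under $q_\infty$ is positive definite, so there are exactly $n$ atoms.

The atoms are the zeros of the monic polynomial of degree $n$ orthogonal to all lower degrees. Its coefficients depend smoothly on the first $2n-1$ moments. At the Gaussian moments it equals $H_n$, which has simple zeros. The nodes are therefore within $C\delta$ of the zeros of $H_n$. The weights solve a nonsingular Vandermonde system, and so are within $C\delta$ of the Gauss–Hermite weights. This proves (i).

*Step 4: divergence.* The laws $q_\infty$ and $p$ are mutually singular. Weak lower semicontinuity gives $\mathrm{TV}(q_t,p)\to1$ and $\mathrm{KL}(q_t\|p)\to\infty$. Since $\mathbb E_{q_t}\log p$ is bounded, $\mathsf H(q_t)\to-\infty$. Stam's inequality [16], which in dimension $d$ reads
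$$\|\nabla\log q\|^2\ge2\pi e\,d\,\exp(-2\mathsf H(q)/d), \tag{19}$$
shows that $\|\nabla\log q_t\|\to\infty$. As $\|s_t\|$ is bounded, $\mathcal E_t\to\infty$. Together with (17), this proves (ii).

*Step 5: time scale.* Proposition 4.2 and (17), with $D\le A^{2k}$, give $\|r_t\|\le C\delta$ for all $t$. Hence $W_2(q_t,q_0)\le C\delta t$.

Let $U$ be the $\rho$-neighborhood of the zeros of $\pi_k$. Then $p(U)\le C\rho$, and Markov's inequality gives $q_t(U^c)\le D\rho^{-2k}$. Choosing $\rho=D^{1/(2k+1)}$ yields
$$1-\mathrm{TV}(q_t,p)\le CD^{1/(4n-1)} .$$
So $\mathrm{TV}(q_t,p)\le1-\eta$ implies $D\ge c\eta^{4n-1}$. Part (iii) follows from (16) and $t_0=\tau/\delta$. ∎

### A.5 Proof of Theorem 4.5

Let $\nu_t$ be the law of $\mu_t(\epsilon)$, and put $R_t(m)=\mathbb E_u\,r_t(m+\sigma_t\odot u)$. Then $\dot\mu_t=R_t(\mu_t)$, and $R_t$ is uniformly Lipschitz. Gaussian integration by parts gives
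$$\dot\sigma_{t,i}=\kappa\,\sigma_{t,i}\,\mathbb E_{\nu_t}[\partial_iR_{t,i}],$$
averaged over $i$ in the scalar version. In particular the scales stay positive at finite times, and $R_t$ is smooth.

The flow of $R_t$ is a bi-Lipschitz diffeomorphism. The change of variables formula and Liouville's formula give, in both versions,
$$\mathsf H(\nu_t)-\mathsf H(\nu_0)=\int_0^t\mathbb E_{\nu_v}[\nabla\cdot R_v]\,dv=\frac1\kappa\sum_i\log\frac{\sigma_{t,i}}{\sigma_{0,i}}. \tag{20}$$

Take any subsequence of $(t_j)$. By the moment bound and compactness of $\mathcal S$, it has a further subsequence along which $\nu_t\to\nu$ weakly, $\sigma_t\to\sigma$, and $s_t\to s\in\mathcal S$ locally uniformly. Then $R_t$ converges locally uniformly to
$$R(m)=\mathbb E_u(b-s)(m+\sigma\odot u).$$
Since $\mathbb E_{\nu_t}|R_t|^2\to0$, we have $R=0$ on the support of $\nu$.

Suppose that all coordinates of $\sigma$ are positive. By (20), $\mathsf H(\nu_t)$ is bounded below along the subsequence. With the moment bound, this bounds the relative entropy of $\nu_t$ with respect to a standard Gaussian. So $\nu$ is absolutely continuous.

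The function $R$ is a Gaussian convolution and hence real-analytic. It vanishes on a set of positive measure, so it vanishes everywhere. Gaussian convolution is injective on tempered distributions, and therefore $s=b$ everywhere. This contradicts Assumption 3, and proves that $\min_i\sigma_{t_j,i}\to0$.

In the scalar version we thus have $\sigma=0$. Then $q_t\to\nu$ along the subsequence, and $\nu$ is carried by the null set $\{s=b\}$. Every weak limit point of $q_{t_j}$ is therefore singular, which gives the claims on $\mathrm{TV}$ and $\mathcal L$. The moment bound controls $|\mathbb E_{q_{t_j}}\log p|$ and $\|s_{t_j}\|$, so (19) gives $\mathcal E_{t_j}\to\infty$. ∎

### A.6 Proof of Corollary 4.6

For affine maps, (2) gives $s_t(z)=-\Sigma_t^{-1}(z-\mathbb Ez_t)$, where $\Sigma_t=\operatorname{Cov}(z_t)$. Thus (4) is a locally Lipschitz differential equation for $(\mu,\sigma)$ in a Hilbert space, on the set where $\Sigma\succ0$. Define
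$$\mathcal G_t=\mathbb E\log p(z_t)+\tfrac12\log\det\Sigma_t .$$
Regarding $\sigma_t$ as a vector with equal coordinates, we have
$$\dot{\mathcal G}_t=\mathbb E[(b-s_t)(z_t)\cdot\dot z_t]=\mathbb E|\dot\mu_t|^2+|\dot\sigma_t|^2/\kappa\ge0 .$$
Hence
$$\mathcal G_0\le\mathcal G_t\le C-c\,\mathbb E|z_t|^2+\tfrac12\log\det\Sigma_t .$$
Since $\det\Sigma_t\le(\mathbb E|z_t|^2/d)^d$, this bounds $\mathbb E|z_t|^2$ and $\mathcal G_t$ above. It also keeps the eigenvalues of $\Sigma_t$ away from zero.

On the set defined by these moment and eigenvalue bounds, the vector field is bounded and Lipschitz. So the solution is global, and $t\mapsto(\mathbb E|\dot\mu_t|^2)^{1/2}$ is Lipschitz. This function is square integrable by the formula for $\dot{\mathcal G}$, and therefore tends to zero.

The scores $s_t$ stay in a compact set of affine maps. That set satisfies Assumption 3 because $b$ is analytic and not affine. Theorem 4.5 now applies to every sequence $t_j\to\infty$. ∎
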